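# The Least Index Dimension in Exact Reformulations of Semi-Infinite Programs with Semialgebraic Conic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A semi-infinite conic program (SICP) with a cone $C$ and an $\ell$-dimensional index set becomes an ordinary semi-infinite program when $C$ is written as an intersection of halfspaces. This raises the index dimension to $\ell+\delta(C)$, where $\delta(C)$ is the dimension of the set of extreme rays of the dual cone. For finitely many conic constraints, auxiliary variables can do much better. For instance, every second-order cone splits into three-dimensional ones.

We prove that for $\ell\ge1$, and for every semialgebraic closed convex cone $C\ne\mathbb R^m$ with nonempty interior, no saving is possible in the worst case. We exhibit a feasible set with polynomial data for which every exact reformulation, with a semialgebraic cone $C'$ and index dimension $\ell'$, satisfies $\ell'+\delta(C')\ge\ell+\delta(C)$. The reformulation may use any finite number of auxiliary variables. Its data must be either semialgebraic, or continuous and piecewise analytic on a compact index set with a Slater point. In particular, second-order cone constraints cannot in general be split into smaller ones, even over an interval. We also determine all inclusions among the resulting classes of linear, second-order cone and semidefinite semi-infinite systems.

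## 1 Introduction

Consider the semi-infinite conic program (SICP)

$$\begin{array}{ll}\text{Minimize}& f(x)\\ \text{subject to}& g(x,t):=A(t)^\top x-b(t)\in C\quad\text{for all } t\in T,\end{array}\tag{1.1}$$

where $x\in\mathbb R^n$, $f$ is convex, and $C\subsetneq\mathbb R^m$ is a closed convex cone with nonempty interior. The main examples are $\mathbb R_+$, the second-order cone (SOC) $\mathcal K^m=\{z\mid z_1\ge\|(z_2,\dots,z_m)\|\}$, and the cone $\mathcal S^m_+$ of real positive semidefinite matrices of order $m$.

The constraint in (1.1) can be *scalarized*: we require $\lambda^\top g(x,t)\ge0$ for all $t$ and all normalized extreme rays $\lambda$ of the dual cone. If these rays form a set of dimension $\delta(C)$, the index dimension grows from $\ell=\dim T$ to $\ell+\delta(C)$. For example, $\delta(\mathcal K^m)=m-2$ and $\delta(\mathcal S^m_+)=m-1$. Okuno, Hayashi and Fukushima [9] gave this growth as their reason for developing exchange methods that keep the cones. Their observation concerns one particular reformulation. It leaves open whether another one, with auxiliary variables, could avoid the growth.

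The finite case suggests that it could. A constraint in $\mathcal K^m$ is a projection of finitely many constraints in $\mathcal K^3$ [2], so it has a linear reformulation of index dimension one for every $m$. Scheiderer [14] proved that SOC representations exist for all compact convex semialgebraic sets with Nash-smooth boundary of strictly positive curvature. Thus the dimension of the extreme rays, which gives lower bounds in the absence of auxiliary variables (see, e.g., [8]), does not survive projection.

The closest lower bounds that allow auxiliary variables concern finite systems, in the framework of Gouveia, Parrilo and Thomas [7]. Fawzi [6] showed that $\mathcal S^3_+$ has no SOC representation. Averkov [1] showed that $\mathcal S^m_+$ needs semidefinite blocks of order $m$, and Saunderson [12] extended this obstruction to all cones with short chains of faces. Scheiderer [13] found convex semialgebraic sets with no semidefinite representation. These obstructions cannot distinguish $\mathcal K^m$ from $\mathcal K^3$, since the two cones have the same expressive power in finite systems.

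Our main result is that one continuous index makes scalarization optimal for *every* semialgebraic cone. Let

$$\mathcal P_d(\ell,C):=\{P:\mathbb R^\ell\to\mathbb R^m \text{ polynomial}\mid \deg P\le d,\ P(t)\in C\ \text{ for all } t\in[-1,1]^\ell\}.$$

This is the feasible set of an SICP whose variables are the coefficients of $P$. For $\ell\ge1$ and $k\ge0$, put

$$d(\ell,k):=\begin{cases}2&\text{if } k\le\ell+1,\\ 2k-2&\text{if } k>\ell+1,\ \ell\ge2,\\ 2k^{8k}&\text{if } k>2,\ \ell=1.\end{cases}\tag{1.2}$$

Theorem 4.3 states that, for $d\ge d(\ell,\delta(C))$, every exact reformulation of $\mathcal P_d(\ell,C)$ with a semialgebraic cone $C'$ and index dimension $\ell'$ satisfies

$$\ell'+\delta(C')\ \ge\ \ell+\delta(C).\tag{1.3}$$

The reformulation may have any finite number of variables. It must have semialgebraic data, or be regular in the sense of Definition 2.1. Scalarization attains equality in (1.3). As an application, Theorem 5.2 decides exactly when one class of regular linear, SOC or semidefinite semi-infinite systems can be rewritten in another.

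Section 2 defines reformulations and shows that their Lagrange multipliers can be chosen analytically. Section 3 constructs nonnegative polynomials that are not sums of nonnegative polynomials in fewer linear forms. The case of an interval is the hardest. Section 4 proves (1.3) by magnifying a neighborhood of a generic point, an idea taken from Scheiderer [13]. Section 5 gives the classification, and Section 6 contains some final comments.

From now on, a *cone* is a semialgebraic closed convex cone with nonempty interior, other than the whole space. Its dual is $C^*$. Analytic means real analytic, $\|\cdot\|$ is the Euclidean norm, and $\mathrm i=\sqrt{-1}$. Transposition of complex vectors does not involve conjugation.

## 2 Reformulations of SICP

### 2.1 Index dimension and scalarization

Let $X$ denote the feasible set of the constraint system in (1.1).

**Definition 2.1.** *The system is* regular of index dimension at most $\ell$ *if the following conditions hold.*

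(i) *$T$ is compact, $A$ and $b$ are continuous, and the Slater constraint qualification (SCQ) holds: some $x_0$ satisfies $g(x_0,t)\in\operatorname{int}C$ for all $t\in T$.*

(ii) *$T$ is covered by the images of countably many maps $\chi_j:\mathbb R^\ell\to T$ such that $A\circ\chi_j$ and $b\circ\chi_j$ are analytic.*

*We write $\mathcal R(\ell,C)$ for the class of all sets $\pi(X)$, where $\pi$ is affine and $X$ is the feasible set of such a system in any finite number of variables.*

Analytic data on an $\ell$-cube satisfy (ii), so $\mathcal P_d(\ell,C)\in\mathcal R(\ell,C)$. Finitely many families of constraints can be combined by a disjoint union of index sets, and linear equations can be eliminated by a parametrization. Some condition like (ii) is necessary, since a space-filling curve replaces any cube by an interval while keeping the data continuous.

Fix $e\in\operatorname{int}C$, and let $\Delta:=\{\lambda\in C^*\mid e^\top\lambda=1\}$, a compact convex set. Let $S$ be the closure of its set of extreme points, and define

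$$\delta(C):=\dim S.$$

This number does not depend on $e$. We have $C=\{z\mid\lambda^\top z\ge0\text{ for all }\lambda\in S\}$. Also $\delta(C_1\times C_2)=\max\{\delta(C_1),\delta(C_2)\}$, so (1.3) covers reformulations that mix several cones.

We use three standard facts [3, Sections 2.8 and 2.9]. A semialgebraic set of dimension $k$ is a finite disjoint union of semialgebraic analytic submanifolds, called cells, each analytically diffeomorphic to some $\mathbb R^j$ with $j\le k$. Semialgebraic maps do not increase dimension. A nonempty semialgebraic set $M$ satisfies $\dim(\overline M\setminus M)<\dim M$.

**Proposition 2.2.** (i) *We have $\mathcal R(\ell,C)\subseteq\mathcal R(\ell+\delta(C),\mathbb R_+)$.*

(ii) *Suppose that $T$, $A$ and $b$ are semialgebraic, $\dim T\le\ell$, and $X\ne\emptyset$. Then every affine image of $X$ belongs to $\mathcal R(\ell+\delta(C),\mathbb R_+)$, even without compactness, continuity or the SCQ.*

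*Proof.* For (i), use the constraints $\lambda^\top g(x,t)\ge0$ with $(t,\lambda)\in T\times S$.

For (ii), restrict these affine functions of $x$ to the affine hull of $X$. Discard those that vanish identically, add the constant function $1$, and normalize the coefficient vectors. The closure of the resulting set is compact and semialgebraic, of dimension at most $\ell+\delta(C)$. Take it as the new index set. It still defines $X$. Each of its members is a nonzero affine function that is nonnegative on $X$, hence positive on the relative interior of $X$. So the SCQ holds. □

### 2.2 Analytic Lagrange multipliers

We need the following special case of the KKT theorem of [9].

**Lemma 2.3** ([9, Theorem 2.4]). *Suppose that Definition 2.1(i) holds and that $x^*$ minimizes $c^\top x$ over $X$. Then there are $t_1,\dots,t_n\in T$ and $\lambda_1,\dots,\lambda_n\in C^*$ such that $c=\sum_iA(t_i)\lambda_i$ and $\lambda_i^\top g(x^*,t_i)=0$ for all $i$.*

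**Lemma 2.4.** *Let $Y\subseteq\mathbb R^N$ be nonempty and open, and let $H_j(y,\omega)$, $j\in\mathbb N$, be analytic maps on $Y\times\mathbb R^{N_j}$. Suppose that for each $y\in Y$ some equation $H_j(y,\omega)=0$ has a solution. Then one of these equations has an analytic solution $\omega(y)$ on a nonempty open subset of $Y$.*

*Proof.* The zero set of an analytic map is a countable union of analytic submanifolds. To see this, work in connected charts and use induction on the dimension. There is nothing to prove if the map vanishes identically. Otherwise take a component $h\not\equiv0$. Each zero of $h$ has finite order, so it lies in one of the countably many hypersurfaces $\{\partial^\alpha h=0,\ \nabla\partial^\alpha h\ne0\}$. The induction hypothesis applies on each of them.

Hence $Y$ is covered by the projections of countably many analytic manifolds of solutions. By Sard's theorem, one projection is a submersion at some point. The implicit function theorem gives an analytic local section. □

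The next result is an analytic, semi-infinite version of the factorization theorem of [7].

**Proposition 2.5.** *Let $K=\pi(X)\in\mathcal R(\ell',C')$ with $0\in K$. Let $Y\subseteq\mathbb R^N$ be nonempty and open. Let $P\mapsto E_P$ be a linear map from the ambient space of $K$ to the analytic functions on $Y$, with $E_P\ge0$ for $P\in K$. Then, on some open ball $Y'\subseteq Y$, there is a finite decomposition*

$$E_{\pi(x)}(y)=\sum_i h_i(x,y),\qquad h_i(x,y)=\lambda_i(y)^\top g_i(x,\tau_i(y)),\tag{2.1}$$

*with the following properties:*

- *$\lambda_i:Y'\to(C')^*\setminus\{0\}$ is analytic;*
- *$\tau_i:Y'\to\mathbb R^{\ell'}$ is analytic and has constant rank;*
- *$g_i(x,\tau)$ is affine in $x$, analytic in $\tau$, and belongs to $C'$ when $x\in X$.*

*Proof.* Choose $x^*\in X$ with $\pi(x^*)=0$. For each $y$, the affine function $x\mapsto E_{\pi(x)}(y)$ attains its minimum $0$ over $X$ at $x^*$. Lemma 2.3 gives

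$$E_{\pi(x)}(y)=\sum_{i=1}^n\lambda_i^\top g(x,t_i)\quad\text{for all }x,$$

because both sides have the same gradient and vanish at $x^*$. Parametrize the $t_i$ by the maps $\chi_j$, and the $\lambda_i$ by the cells of $(C')^*$. Comparing coefficients in $x$ yields countably many analytic equations, to which Lemma 2.4 applies. Finally, discard the multipliers that vanish identically. Shrink the domain so that the others have no zeros and all $\tau_i$ have constant rank. □

Two consequences will be used repeatedly. First,

$$0\le h_i(x,y)\le E_{\pi(x)}(y)\qquad(x\in X,\ y\in Y').\tag{2.2}$$

Second, suppose that $N>\ell'$ and $y_0\in Y'$. The constant rank theorem gives local analytic diffeomorphisms $\Phi_i$, with $\Phi_i(0)=y_0$, such that

$$\tau_i(\Phi_i(u))\ \text{ does not depend on }u_1,\dots,u_{N-\ell'}.\tag{2.3}$$

## 3 Indecomposable polynomials

This section is purely algebraic. It supplies the polynomials that will be incompatible with (2.1).

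**Definition 3.1.** *A polynomial $H$ is* cylindrical *if there is $v\ne0$ such that $H(y+\alpha v)=H(y)$ for all $y$ and all $\alpha\in\mathbb R$. A nonnegative polynomial is* indecomposable *if it is not a finite sum of nonnegative cylindrical polynomials.*

*A* model of degree $d$ *on $\mathbb R^{\ell_0}\times\mathbb R^k$ is a nonnegative polynomial*

$$F(t,s)=p(t)\|s\|^2-2q(t)^\top s+r(t),\tag{3.1}$$

*where $p,q,r$ have degree at most $d$, $p\ge0$, and $\|q\|\le Rp$ for some constant $R$.*

If $H$ is a polynomial with $0\le H\le F$, then its growth in $s$ shows that

$$H=s^\top G(t)s-2q_H(t)^\top s+r_H(t),\qquad 0\preceq G\preceq pI,\quad 0\le r_H\le r.\tag{3.2}$$

For $k\le1$, the model $(1+t^2)(1+\|s\|^2)$ of degree 2 on $\mathbb R\times\mathbb R^k$ is indecomposable. Indeed, if $k=0$, cylindrical polynomials are constant. If $k=1$, a cylindrical summand is a polynomial in one linear form, of degree at most two in each of $t$ and $s$. Its total degree is then at most two, whereas the model has total degree four. We assume $k\ge2$ in the rest of the construction.

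### 3.1 Several index variables

**Lemma 3.2.** *Let $\phi=(\phi_1,\dots,\phi_k)$ be a vector of polynomials in $t$ such that*

(a) *every polynomial $h$ with $|h|\le\|\phi\|$ is a linear combination of the $\phi_j$;*

(b) *the products $\phi_i\phi_j$, $i\le j$, are linearly independent;*

(c) *$\Lambda:=\phi_k$ is $1$ or a product of nonconstant affine functions with distinct zero sets.*

*Then $F:=\|\phi\|^2\|s\|^2-2\Lambda\phi^\top s+\Lambda^2$ is a model. Every polynomial $H$ with $0\le H\le F$ has*

$$r_H=c\Lambda^2,\qquad q_H=\Lambda B\phi,\qquad B+B^\top=2cI$$

*for some constant $c\ge0$ and some constant matrix $B$.*

*Proof.* Where $\phi\ne0$, we have $F=\|\phi\|^2\|s-\psi\|^2$ with $\psi:=\Lambda\phi/\|\phi\|^2$. Since $\|\psi\|\le1$, $F$ is a model.

By (c), the inequality $0\le r_H\le\Lambda^2$ implies that $\Lambda^2$ divides $r_H$. The quotient is bounded, so it is a constant $c$. Nonnegativity of $H$ gives $|(q_H)_j|\le(G_{jj}r_H)^{1/2}\le|\Lambda|\,\|\phi\|$. Hence $\Lambda$ divides $q_H$, and (a) gives $q_H=\Lambda B\phi$.

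The function $H(t,\cdot)$ attains its minimum $0$ at $\psi(t)$. Therefore $G\psi=q_H$ and $q_H^\top\psi=r_H$. The latter equation reads $\phi^\top B\phi=c\|\phi\|^2$, and (b) yields $B+B^\top=2cI$. □

**Proposition 3.3.** (i) *For $k\ge2$, there is an indecomposable model of degree $2$ on $\mathbb R^{k-1}\times\mathbb R^k$.*

(ii) *For $k\ge4$, there is an indecomposable model of degree $2k-2$ on $\mathbb R^2\times\mathbb R^k$.*

*Proof.* Take $F$ as in Lemma 3.2. In any decomposition into nonnegative polynomials, the constants $c$ add up to one. So some summand $H$ has $c>0$, and its matrix $B$ is invertible. If $H$ is constant in a direction $(\theta,\nu)$, then

$$H(t,-\alpha\nu)=H(t+\alpha\theta,0)=c\Lambda(t+\alpha\theta)^2.\tag{3.3}$$

It suffices to choose $\phi$ so that such a direction must be zero.

(i) Let $\phi=(t_1,\dots,t_{k-1},1)$. Conditions (a)–(c) are clear. The term of (3.3) that is linear in $\alpha$ gives $\nu^\top B\phi\equiv0$, so $\nu=0$. Then $B\phi$ is constant in the direction $\theta$, so $\theta=0$.

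(ii) Let $L_1,\dots,L_{k-1}$ be affine functions on $\mathbb R^2$ whose zero lines are pairwise nonparallel, with no three concurrent. Put $L_k:=1$, $\Lambda:=\prod_jL_j$ and $\phi_j:=\Lambda/L_j$. Then (c) holds.

To check (a), let $|h|\le\|\phi\|$, so that $\deg h\le k-1$. On the line $L_j=0$ we have $|h|\le|\phi_j|$, and the restriction of $\phi_j$ has only real simple roots. Thus $h=c_j\phi_j$ on that line for a constant $c_j$. The polynomial $h-\sum_{j<k}c_j\phi_j$ vanishes on all $k-1$ lines, so it is a constant multiple of $\Lambda$.

Condition (b) is familiar from hyperplane arrangements [10], and can be checked directly. Suppose that $\sum_{i\le j}c_{ij}/(L_iL_j)=0$. The double poles give $c_{ii}=0$ for $i<k$. Multiplying by $L_iL_j$ and evaluating where these two lines meet gives $c_{ij}=0$ for $i<j<k$. The remaining simple poles give $c_{ik}=0$ for $i<k$, and then $c_{kk}=0$.

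If $\theta\ne0$, it is transversal to at least $k-2\ge2$ of the lines. For $t$ off the lines, the right side of (3.3) then has degree at least four in $\alpha$. The left side has degree at most two. Hence $\theta=0$, and the linear term in $\alpha$ gives $\nu=0$ as before. □

### 3.2 One index variable

For $t\in\mathbb R$, we use a model $p(t)\|s-\psi(t)\|^2$ in which $\psi$ is a rational curve with poles at many different scales.

A *configuration* $Z$ is a finite set of pairs $(\zeta,w)$. The numbers $\zeta$ are distinct and have positive imaginary parts, and $w\in\mathbb C^k\setminus\{0\}$ satisfies $w^\top w=0$. Put

$$p_Z(t):=\prod_{(\zeta,w)\in Z}(t-\zeta)(t-\bar\zeta).$$

Let $U$ be a nonempty compact subset of the unit sphere $\mathbb S$ of $\mathbb R^k$. A *$(Z,U)$-family* is a finite family of vectors $a_\mu\in\mathbb R[t]^k$ such that

- (F1) $\sum_\mu\|a_\mu(t)\|^2\le p_Z(t)$ for all real $t$;
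- (F2) $w^\top a_\mu(\zeta)=0$ for all $\mu$ and all $(\zeta,w)\in Z$;
- (F3) for each $\mu$, some $\nu_\mu\in U$ satisfies $\nu_\mu^\top a_\mu\equiv0$.

By (F1), $\deg a_\mu\le|Z|$. Let $\hat a_\mu$ be the coefficient of $t^{|Z|}$ in $a_\mu$. For $Q\succeq0$, define

$$\kappa(Z,U,Q):=\sup\sum_\mu\hat a_\mu^\top Q\hat a_\mu,$$

where the supremum is over all $(Z,U)$-families. We have $\kappa(Z,U,I)\le1$, and $\kappa$ is subadditive both in $Q$ and under unions of sets $U$.

Families with $2|Z|+2$ members suffice in the supremum. This follows by applying the conic Carathéodory theorem to the pairs $(\|a_\mu\|^2,\hat a_\mu^\top Q\hat a_\mu)$ and rescaling the $a_\mu$.

Our aim is to achieve $\kappa(Z,\mathbb S,I)<1$. Given configurations $Z_0,\dots,Z_J$ and distinct real numbers $t_1,\dots,t_J$, put

$$Z^\varepsilon:=Z_0\cup\bigcup_{j=1}^J\{(t_j+\varepsilon\zeta,w)\mid(\zeta,w)\in Z_j\}.$$

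For small $\varepsilon>0$, this is a configuration of size $\sum_{j=0}^J|Z_j|$.

**Lemma 3.4.** (i) *If $Z_0=\emptyset$, then for all $U$ and $Q$,*

$$\limsup_{\varepsilon\to0}\kappa(Z^\varepsilon,U,Q)\le\min_{1\le j\le J}\kappa(Z_j,U,Q).$$

(ii) *Let $v_1,v_2\in\mathbb R^k$ be orthonormal, $Z_0=\{(\mathrm i,v_1+\mathrm iv_2)\}$, $J=1$ and $t_1=0$. Then for all $U$,*

$$\limsup_{\varepsilon\to0}\kappa(Z^\varepsilon,U,v_2v_2^\top)\le\kappa(Z_1,U,v_1v_1^\top).$$

*Proof.* Take a sequence $\varepsilon\to0$ and $(Z^\varepsilon,U)$-families $(a^\varepsilon_\mu)$, with a fixed number of members, that realize the upper limit. For $j\ge1$ put $n_j:=|Z_j|$, and let

$$\Pi(t):=\prod_{j\ge1}(t-t_j)^{n_j},\qquad \gamma_j:=\sqrt{p_{Z_0}(t_j)}\prod_{i\ge1,\ i\ne j}(t_j-t_i)^{n_i}\ne0.$$

Then

$$p_{Z^\varepsilon}\to p_{Z_0}\Pi^2,\qquad \varepsilon^{-2n_j}p_{Z^\varepsilon}(t_j+\varepsilon u)\to\gamma_j^2\,p_{Z_j}(u).$$

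The polynomials $a_\mu^\varepsilon(t)$ and $\gamma_j^{-1}\varepsilon^{-n_j}a^\varepsilon_\mu(t_j+\varepsilon u)$ have bounded degrees. By (F1), they are uniformly bounded on $[-1,1]$. Pass to a subsequence on which they converge, to $a_\mu(t)$ and $a^j_\mu(u)$ respectively, and on which the vectors in (F3) also converge.

Since $\sum_\mu\|a_\mu\|^2\le p_{Z_0}\Pi^2$, we can write $a_\mu=\Pi a_\mu^0$ with $a^0_\mu$ polynomial. Conditions (F1)–(F3) pass to the limit, and $\Pi$ has no nonreal zeros. Hence $(a^j_\mu)_\mu$ is a $(Z_j,U)$-family for each $j=0,\dots,J$. Moreover,

$$\hat a^\varepsilon_\mu\to\hat a^0_\mu,\qquad \hat a^j_\mu=a^0_\mu(t_j)\big/\sqrt{p_{Z_0}(t_j)}\quad(j\ge1).\tag{3.4}$$

The first relation holds because $\Pi$ is monic. For the second, the coefficient of $u^{n_j}$ in $\varepsilon^{-n_j}a^\varepsilon_\mu(t_j+\varepsilon u)$ is the $n_j$-th Taylor coefficient of $a_\mu^\varepsilon$ at $t_j$. It converges to that of $\Pi a^0_\mu$.

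In case (i), each $a^0_\mu$ is constant. So (3.4) gives $\hat a_\mu^\varepsilon\to\hat a^j_\mu$ for every $j$, which proves the claim.

In case (ii), write $a_\mu^0(t)=\alpha_\mu+\beta_\mu t$. The real part of $(v_1+\mathrm iv_2)^\top(\alpha_\mu+\mathrm i\beta_\mu)=0$ gives $v_2^\top\beta_\mu=v_1^\top\alpha_\mu$. By (3.4), $\hat a_\mu^\varepsilon\to\beta_\mu$ and $\hat a^1_\mu=\alpha_\mu$. Thus $v_2^\top\hat a^\varepsilon_\mu\to v_1^\top\hat a^1_\mu$, as required. □

If $U$ is a small cap around $v_1$, then (F3) makes the $v_1$-components of a family small. Part (ii) transfers this smallness to any orthogonal direction, and part (i) makes the resulting bounds hold simultaneously. Iterating gives a contraction.

**Lemma 3.5.** *There is a configuration $Z$ with $0<|Z|\le k^{8k}$ and $\kappa(Z,\mathbb S,I)<1$.*

*Proof.* Fix an orthonormal basis $v_1,\dots,v_k$, and let $U:=\{\nu\in\mathbb S\mid\|\nu-v_1\|\le1/(2k)\}$. We claim that for every integer $h\ge0$ there is a configuration $Z$ with

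$$|Z|=k^h-1,\qquad\kappa(Z,U,I)\le k^{-h}.\tag{3.5}$$

For $h=0$, take $Z=\emptyset$. Suppose that $Z$ satisfies (3.5). In any $(Z,U)$-family,

$$|v_1^\top\hat a_\mu|=|(v_1-\nu_\mu)^\top\hat a_\mu|\le\|\hat a_\mu\|/(2k).$$

Hence $Z_1:=Z$ satisfies $\kappa(Z_1,U,v_1v_1^\top)<k^{-h-2}$. For $j=2,\dots,k$, apply Lemma 3.4(ii) to the pair $v_1,v_j$. This gives a configuration $Z_j$ of size $k^h$ with $\kappa(Z_j,U,v_jv_j^\top)<k^{-h-2}$.

Lemma 3.4(i) combines $Z_1,\dots,Z_k$ into a configuration $Z'$ of size $k^{h+1}-1$ that satisfies all $k$ of these bounds. Adding them gives $\kappa(Z',U,I)\le k^{-h-1}$. This proves the claim.

By the usual volume argument, $\mathbb S$ is covered by at most $(1+4k)^k$ such caps, and $(1+4k)^k<k^{4k}$. For each cap take (3.5) with $h=4k$, and combine these configurations by Lemma 3.4(i). The result has size at most $k^{8k}$, and

$$\limsup_{\varepsilon\to0}\kappa(Z^\varepsilon,\mathbb S,I)\le(1+4k)^kk^{-4k}<1.\qquad\square$$

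**Proposition 3.6.** *For $k\ge2$, there is an indecomposable model of degree $2k^{8k}$ on $\mathbb R\times\mathbb R^k$.*

*Proof.* Take $Z$ from Lemma 3.5, and set

$$\psi(t):=\sum_{(\zeta,w)\in Z}\left(\frac w{t-\zeta}+\frac{\bar w}{t-\bar\zeta}\right),\qquad F(t,s):=p_Z(t)\|s-\psi(t)\|^2.$$

Since $w^\top w=0$, the rational function $\psi^\top\psi$ has no double poles. Thus $F$ is a polynomial. As $\psi$ is real and bounded on $\mathbb R$, $F$ is a model of degree $2|Z|$.

Suppose that $F$ is a sum of nonnegative cylindrical polynomials, and let $H$ be one of them. A real symmetric matrix polynomial in one variable that is positive semidefinite on $\mathbb R$ has the form $N(t)^\top N(t)$ for a real matrix polynomial $N$ (see [5]). By (3.2), we can therefore write

$$H=\sum_\mu\big(a_\mu(t)^\top s+\beta_\mu(t)\big)^2,\qquad G=\sum_\mu a_\mu a_\mu^\top.$$

Because $H(t,\psi(t))=0$, each $a_\mu^\top\psi=-\beta_\mu$ is a polynomial. Its residues vanish, which is (F2).

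Let $H$ be constant in the direction $(\theta,\nu)\ne0$. If $\theta=0$, then $G\nu=0$, so every $a_\mu$ is orthogonal to $\nu\ne0$. If $\theta\ne0$, then $G$ is constant, and so is every $a_\mu$. By (F2), they are orthogonal to $\operatorname{Re}w$ for any $(\zeta,w)\in Z$. This vector is nonzero because $w\ne0$ and $w^\top w=0$. In both cases (F3) holds with $U=\mathbb S$.

Collect the $a_\mu$ from all summands. They satisfy $\sum_\mu a_\mu a_\mu^\top=p_ZI$. Hence $(a_\mu/\sqrt k)$ is a $(Z,\mathbb S)$-family with equality in (F1). Comparing leading coefficients gives $\kappa(Z,\mathbb S,I)=1$, a contradiction. □

Together with the example for $k\le1$, Propositions 3.3 and 3.6 give the following.

**Corollary 3.7.** *For all $\ell\ge1$ and $k\ge0$, there is an indecomposable model of degree $d(\ell,k)$ on $\mathbb R^{\ell_0}\times\mathbb R^k$ for some $1\le\ell_0\le\ell$.*

## 4 Optimality of scalarization

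We now show that every model is a limit of magnified elements of $\mathcal P_d(\ell,C)$. A reformulation violating (1.3) would split this limit into cylindrical parts.

### 4.1 Magnification

The first lemma is essentially the limit-space construction of de Boor and Ron [4].

**Lemma 4.1.** *Let $W$ be a finite-dimensional space of analytic functions on a ball containing $y_0$. Let $\varepsilon\to0$ along a sequence, and let $w_\varepsilon\in W$. Suppose that the functions $y\mapsto w_\varepsilon(y_0+\varepsilon y)$ are uniformly bounded on the unit ball. Then a subsequence converges to a polynomial, uniformly on bounded sets.*

*Proof.* Choose a basis $w^1,\dots,w^J$ of $W$ adapted to the filtration by order of vanishing at $y_0$. Let $o_j$ be the order of $w^j$. The functions $\varepsilon^{-o_j}w^j(y_0+\varepsilon y)$ converge, uniformly on bounded sets, to the lowest-order Taylor forms of the $w^j$. These forms are linearly independent. Hence the coefficients of $w_\varepsilon(y_0+\varepsilon y)$ in the rescaled basis are bounded, and we take a subsequence on which they converge. □

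Let $k:=\delta(C)$. Remove from a $k$-dimensional cell of $S$ the closures of all other cells. What remains is nonempty and open in $S$. So there is an open ball $\Omega\subseteq\mathbb R^k$ and an analytic embedding $\sigma:\Omega\to S$ whose image is open in $S$.

**Lemma 4.2.** *Every nonempty open set $\Omega'\subseteq\Omega$ contains a point $s_0$ for which there is an invertible matrix $M$ with the following property. For every model $F$ of degree $d$ on $\mathbb R^{\ell_0}\times\mathbb R^k$, there are polynomial maps $Q_\varepsilon:\mathbb R^{\ell_0}\to C$ of degree at most $d$ such that*

$$\sigma(s_0+\varepsilon Ms)^\top Q_\varepsilon(u)\to F(u,s)\qquad(\varepsilon\to0),\tag{4.1}$$

*uniformly on bounded sets.*

*Proof.* We first use the farthest-point argument behind Straszewicz's theorem [11, Theorem 18.6]. Let $D$ be the set of points of $\Delta$ that are farthest from some point of $\mathbb R^m$. If $\lambda_0$ is farthest from $o$, then

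$$2(o-\lambda_0)^\top(\lambda-\lambda_0)\ge\|\lambda-\lambda_0\|^2\qquad(\lambda\in\Delta).\tag{4.2}$$

In particular, $\lambda_0$ is extreme, so $D\subseteq S$. For any $v$, a farthest point from $-\alpha v$ maximizes $v^\top\lambda+\|\lambda\|^2/(2\alpha)$. Letting $\alpha\to\infty$ shows that $\overline D$ and $\Delta$ have the same support function. Thus $\Delta=\operatorname{conv}\overline D$, and $D$ is dense in $S$.

Choose $s_0\in\Omega'$ with $\lambda_0:=\sigma(s_0)\in D$. Affine functions on $\Delta$ are restrictions of linear ones, since $e^\top\lambda=1$ there. Write the left side of (4.2) as $c_0^\top\lambda$. As $\sigma$ is an immersion, (4.2) shows that $c_0^\top\sigma$ has a nondegenerate minimum $0$ at $s_0$. We can therefore choose an invertible $M$, and then vectors $c_1,\dots,c_k$, such that

$$c_0^\top\sigma(s_0+Ms)=\|s\|^2+O(\|s\|^3),\qquad c_j^\top\sigma(s_0+Ms)=s_j+O(\|s\|^2).\tag{4.3}$$

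Let $p,q,r,R$ be as in Definition 3.1. For $\lambda\in S$ and $\psi\in\mathbb R^k$ with $\|\psi\|\le R$, put

$$m_\varepsilon(\lambda,\psi):=\varepsilon^{-2}c_0^\top\lambda-2\varepsilon^{-1}\sum_{j=1}^k\psi_jc_j^\top\lambda+\|\psi\|^2,$$

and let $\eta_\varepsilon:=\max\{0,-\min m_\varepsilon\}$. We claim that $\eta_\varepsilon\to0$.

There is a constant $\beta$ with $|2\sum_j\psi_jc_j^\top\lambda|\le\beta\|\lambda-\lambda_0\|$. If $\|\lambda-\lambda_0\|\ge\beta\varepsilon$, then (4.2) gives $m_\varepsilon\ge0$. Otherwise, for small $\varepsilon$, we have $\lambda=\sigma(s_0+\varepsilon Ms)$ with $s$ in a fixed bounded set, because $\sigma$ is an embedding onto an open subset of $S$. Then (4.3) gives $m_\varepsilon=\|s-\psi\|^2+O(\varepsilon)$ uniformly. This proves the claim.

Now define

$$Q_\varepsilon:=\varepsilon^{-2}p\,c_0-2\varepsilon^{-1}\sum_{j=1}^kq_jc_j+(r+\eta_\varepsilon p)\,e.$$

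Where $p>0$, nonnegativity of $F$ gives $r/p\ge\|q/p\|^2$. Hence

$$\lambda^\top Q_\varepsilon\ge p\,\big(m_\varepsilon(\lambda,q/p)+\eta_\varepsilon\big)\ge0\qquad(\lambda\in S).$$

Where $p=0$, we have $Q_\varepsilon=re$ with $r\ge0$. Thus $Q_\varepsilon$ takes its values in $C$. Finally, (4.1) follows from (4.3) and $\eta_\varepsilon\to0$. □

### 4.2 Lower bound for an arbitrary cone

**Theorem 4.3.** *Let $C$ and $C'$ be semialgebraic cones, $\ell\ge1$, and $d\ge d(\ell,\delta(C))$. Suppose that $\mathcal P_d(\ell,C)$ is an affine image of the feasible set of a system with cone $C'$. Assume that this system either is regular of index dimension at most $\ell'$, or has semialgebraic data on an index set of dimension at most $\ell'$. Then*

$$\ell'+\delta(C')\ge\ell+\delta(C).$$

*In particular, $\mathcal P_d(\ell,C)\in\mathcal R(\ell',\mathbb R_+)$ if and only if $\ell'\ge\ell+\delta(C)$.*

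*Proof.* Put $k:=\delta(C)$. By Proposition 2.2, it suffices to rule out $\mathcal P_d(\ell,C)=\pi(X)\in\mathcal R(\ell',\mathbb R_+)$ with $\ell'<\ell+k$. Suppose that this holds, and apply Proposition 2.5 with

$$Y=(-1,1)^\ell\times\Omega,\qquad E_P(t,s)=\sigma(s)^\top P(t).$$

The multipliers $\lambda_i$ are now positive scalar functions. Choose $y_0=(t_0,s_0)\in Y'$ with $s_0$ and $M$ as in Lemma 4.2. Let $\Phi_i$ be as in (2.3), and put

$$(\theta_i,\nu_i):=\frac{\partial\Phi_i}{\partial u_1}(0)\ne0.$$

Let $F$ be the indecomposable model of Corollary 3.7. Choose a surjective linear map $\Gamma:\mathbb R^\ell\to\mathbb R^{\ell_0}$ such that $\Gamma\theta_i\ne0$ whenever $\theta_i\ne0$. With $Q_\varepsilon$ from Lemma 4.2, the map

$$P_\varepsilon(t):=Q_\varepsilon\big(\Gamma(t-t_0)/\varepsilon\big)$$

belongs to $\mathcal P_d(\ell,C)$. Choose $x_\varepsilon\in X$ with $\pi(x_\varepsilon)=P_\varepsilon$. For $y=(t,s)$, relations (2.1) and (4.1) give

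$$\sum_ih_i(x_\varepsilon,y_0+\varepsilon y)\to F(\Gamma t,M^{-1}s),$$

uniformly on bounded sets. The terms are nonnegative, and the functions $h_i(x,\cdot)$ lie in a finite-dimensional space. By Lemma 4.1, along a subsequence each term converges to a nonnegative polynomial $H_i$. No bound on $x_\varepsilon$ is needed here. We obtain

$$\sum_iH_i(t,s)=F(\Gamma t,M^{-1}s).\tag{4.4}$$

By (2.1) and (2.3), the function

$$u\mapsto h_i(x_\varepsilon,\Phi_i(\varepsilon u))\big/\lambda_i(\Phi_i(\varepsilon u))$$

does not depend on $u_1$. Since $(\Phi_i(\varepsilon u)-y_0)/\varepsilon\to\Phi_i'(0)u$, it converges to $H_i(\Phi_i'(0)u)/\lambda_i(y_0)$. Therefore $H_i$ is constant in the direction $(\theta_i,\nu_i)$.

By (4.4), $H_i$ is bounded, and hence constant, on every translate of $\ker\Gamma\times\{0\}$. So $H_i(t,s)=F_i(\Gamma t,M^{-1}s)$ for nonnegative polynomials $F_i$ with $\sum_iF_i=F$. Each $F_i$ is constant in the nonzero direction $(\Gamma\theta_i,M^{-1}\nu_i)$. This contradicts the indecomposability of $F$. □

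**Corollary 4.4.** *Let $\ell\ge1$, $m\ge3$ and $d\ge d(\ell,m-2)$. Consider reformulations of $\mathcal P_d(\ell,\mathcal K^m)$ as in Theorem 4.3. A linear one needs index dimension at least $\ell+m-2$. If the index dimension is kept at $\ell$, an SOC reformulation needs a cone of dimension at least $m$, and a semidefinite one needs a block of order at least $m-1$.*

All three bounds are attained; for the last, see (d) in the proof of Theorem 5.2.

**Remark 4.5.** Particular problems can be easier. The Chebyshev-type constraint $\|q(x,t)\|\le v$ of [9], with $q$ affine in $x$, has a right side independent of $t$. The functions $q_j(x,\cdot)^2$ lie in a fixed finite-dimensional space $V$. The constraint holds for all $t$ if and only if there are $u_j\in V$ with $u_j\ge0$, $q_j^2\le vu_j$ and $\sum_ju_j\le v$ on $T$. These conditions need only $\mathcal K^3$. When $v$ depends on $t$, the functions $q_j^2/v$ need not lie in a fixed finite-dimensional space. Corollary 4.4 shows that no other regular or semialgebraic construction overcomes this in general.

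## 5 Comparison of linear, second-order cone and semidefinite systems

In this section, $C$ and $C'$ range over the cones $\mathcal S^m_+$ ($m\ge1$) and $\mathcal K^m$ ($m\ge3$), where $\mathcal S^1_+=\mathbb R_+$. Their ranks are $\rho(\mathcal S^m_+)=m$ and $\rho(\mathcal K^m)=2$. A chain of nonempty faces of $C$ has at most $\rho(C)$ strict inclusions.

Two simpler obstructions complement Theorem 4.3. They are semi-infinite counterparts of those in [1, 12], and the use of chains of faces follows [12].

**Proposition 5.1.** *Let $\ell\ge1$.*

(i) *If $\mathcal R(\ell,\mathbb R_+)\subseteq\mathcal R(\ell',C')$, then $\ell\le\ell'$.*

(ii) *If $\mathcal R(\ell,\mathcal S^m_+)\subseteq\mathcal R(\ell',C')$, then $\ell+m\le\ell'+\rho(C')$.*

*Proof.* Both parts use the following observation about (2.1). Suppose that $x\in X$ and $E_{\pi(x)}=(\xi^\top(y-y_0))^d$, with $\xi\ne0$ and $d\ge2$ even. Then

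$$h_i(x,y)=c_i\,(\xi^\top(y-y_0))^d+O(\|y-y_0\|^{d+1}),\qquad c_i\ge0,\quad\sum_ic_i=1.\tag{5.1}$$

Indeed, by (2.2), $h_i$ vanishes to order $d$ at $y_0$. Its Taylor form of degree $d$ is bounded on each hyperplane $\xi^\top y=\text{const}$, so it depends only on $\xi^\top y$.

(i) Suppose that $\ell>\ell'$. Take an even $d\ge\dim C'$, and apply Proposition 2.5 to $\mathcal P_d(\ell,\mathbb R_+)$ with $E_P=P$ on $(-1,1)^\ell$. After shrinking $Y'$, there are nonvanishing analytic vector fields $D_i$ with $D_i\tau_i=0$.

Let $n_i\le d$ be the largest number such that $\lambda_i,D_i\lambda_i,\dots,D_i^{n_i-1}\lambda_i$ are independent at some point. Shrink $Y'$ so that they are independent everywhere. Then $D_i^{n_i}\lambda_i$ is a combination of them with analytic coefficients. Since $D_i\tau_i=0$, each $h_i(x,\cdot)$ satisfies the same homogeneous linear differential equation of order $n_i$ along the integral curves of $D_i$.

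Fix $y_0\in Y'$, and choose $\xi$ with $\xi^\top D_i(y_0)\ne0$ for all $i$. The function $h_i$ in (5.1) has zero initial data at $y_0$, so it vanishes on the integral curve through $y_0$. This forces $c_i=0$ for all $i$, a contradiction.

(ii) Apply Proposition 2.5 to $\mathcal P_2(\ell,\mathcal S^m_+)$ with

$$E_P(t,s)=\begin{pmatrix}1\\ s\end{pmatrix}^{\!\top}P(t)\begin{pmatrix}1\\ s\end{pmatrix},\qquad (t,s)\in(-1,1)^\ell\times\mathbb R^{m-1}.$$

Put $N:=\ell+m-1$ and $J:=N-\ell'$. We must show that $J+1\le\rho(C')$, and may assume $J\ge1$. Fix $y_0\in Y'$. For each $\xi\ne0$, choose $x_\xi\in X$ with $E_{\pi(x_\xi)}=(\xi^\top(y-y_0))^2$. Finitely many proper subspaces do not cover $\mathbb R^N$. So for some $i$, the vectors $\xi$ with $c_i>0$ in (5.1) span $\mathbb R^N$.

By (2.3), $\tau_i$ is constant on a $J$-dimensional manifold through $y_0$. Choose $\xi_1,\dots,\xi_J$ among these vectors so that the functions $\xi_j^\top(y-y_0)$ are local coordinates on that manifold. Let $y_j\ne y_0$ be a point on the $j$-th coordinate axis, sufficiently near $y_0$. Put $z_j:=g_i(x_{\xi_j},\tau_i(y_0))\in C'$.

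For $0\le a\le J$, the number $\lambda_i(y_a)^\top z_j$ is zero if $a\ne j$, by (2.2). It is positive if $a=j$, by (5.1). Hence the faces

$$C'_j:=\{z\in C'\mid\lambda_i(y_a)^\top z=0\ \text{ for }a=0,\dots,j\}$$

satisfy $C'\supsetneq C'_0\supsetneq\dots\supsetneq C'_J$. The first inclusion is strict because $\lambda_i(y_0)\ne0$. Thus $J+1\le\rho(C')$. □

**Theorem 5.2.** *Let $\ell\ge1$ and $\ell'\ge0$. Let each of $C$ and $C'$ be a cone $\mathcal S^m_+$ with $m\ge1$ or $\mathcal K^m$ with $m\ge3$. Then $\mathcal R(\ell,C)\subseteq\mathcal R(\ell',C')$ if and only if*

$$\ell\le\ell',\qquad \ell+\rho(C)\le\ell'+\rho(C'),\qquad \ell+\delta(C)\le\ell'+\delta(C').\tag{5.2}$$

*Proof.* The following transformations preserve regularity.

(a) Increasing $\ell$ or $m$ enlarges each class, by padding. Also $\mathcal R(\ell,\mathbb R_+)\subseteq\mathcal R(\ell,C)$, by multiplying a scalar constraint by $e$.

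(b) We have $\mathcal R(\ell,\mathcal S^{m+1}_+)\subseteq\mathcal R(\ell+1,\mathcal S^m_+)$. Indeed, a quadratic form is nonnegative if and only if it is nonnegative on each hyperplane of a fixed one-parameter pencil.

(c) We have $\mathcal R(\ell,\mathcal K^{m+1})\subseteq\mathcal R(\ell+1,\mathcal K^m)$. Replace the last two coordinates by $z_m\cos\alpha+z_{m+1}\sin\alpha$, with $\alpha\in[0,2\pi]$.

(d) We have $\mathcal R(\ell,\mathcal K^m)\subseteq\mathcal R(\ell,\mathcal S^{m-1}_+)$, with equality for $m=3$. Indeed, with $\tilde z=(z_3,\dots,z_m)$,

$$z\in\mathcal K^m\iff\begin{pmatrix}(z_1+z_2)I&\tilde z\\ \tilde z^\top&z_1-z_2\end{pmatrix}\succeq0.$$

Assume (5.2). If both cones are semidefinite, use (a) and (b). If both are SOCs, use (a) and (c). If $C$ is an SOC and $C'$ is semidefinite, first use (d), which preserves $\delta$, and then (a) and (b). These cases need only the first and third inequalities. Finally, let $C=\mathcal S^m_+$ and let $C'$ be an SOC. The case $m=1$ is (a). For $m\ge2$, (b) and (d) lead to $\mathcal R(\ell+m-2,\mathcal K^3)$, and the second inequality gives $\ell+m-2\le\ell'$.

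Conversely, assume the inclusion. By (a) and (d), $\mathcal R(\ell,C)$ contains both $\mathcal R(\ell,\mathbb R_+)$ and $\mathcal R(\ell,\mathcal S_+^{\rho(C)})$. Proposition 5.1 then gives the first two inequalities, and Theorem 4.3 gives the third. □

In particular, for every $\ell\ge1$,

$$\mathcal R(\ell,\mathbb R_+)\subsetneq\mathcal R(\ell,\mathcal K^3)\subsetneq\mathcal R(\ell,\mathcal K^4)\subsetneq\cdots,$$

whereas for finite systems the corresponding chain stops at $\mathcal K^3$.

## 6 Concluding remarks

For every semialgebraic cone and every $\ell\ge1$, we have found a feasible set for which no regular or semialgebraic reformulation lowers $\ell+\delta(C)$. The growth of the index set that motivated [9] is therefore unavoidable in the worst case, however many auxiliary variables are used. The result concerns exact reformulations and does not bound the running time of any algorithm.

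Two questions remain. On an interval, our example has degree $2k^{8k}$ with $k=\delta(C)$, while degree $2k-2$ suffices with two index variables. We do not know whether a degree polynomial in $k$ suffices on an interval. We also do not know whether Theorem 4.3 holds for reformulations whose data are only $C^\infty$.

## References

[1] G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM Journal on Applied Algebra and Geometry*, 3:128–151, 2019.

[2] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26:193–205, 2001.

[3] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, Berlin, 1998.

[4] C. de Boor and A. Ron. On multivariate polynomial interpolation. *Constructive Approximation*, 6:287–302, 1990.

[5] M.-D. Choi, T.-Y. Lam, and B. Reznick. Real zeros of positive semidefinite forms. I. *Mathematische Zeitschrift*, 171:1–26, 1980.

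[6] H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Mathematical Programming*, 175:109–118, 2019.

[7] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38:248–264, 2013.

[8] G. Li and K. Shu. Bounds on the semidefinite programming complexity of the Euclidean ball. arXiv:2609.21089, 2026.

[9] T. Okuno, S. Hayashi, and M. Fukushima. A regularized explicit exchange method for semi-infinite programs with an infinite number of conic constraints. Technical Report 2011-013, Kyoto University, 2011.

[10] P. Orlik and H. Terao. Commutative algebras for arrangements. *Nagoya Mathematical Journal*, 134:65–73, 1994.

[11] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, Princeton, 1970.

[12] J. Saunderson. Limitations on the expressive power of convex cones without long chains of faces. *SIAM Journal on Optimization*, 30:1033–1047, 2020.

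[13] C. Scheiderer. Spectrahedral shadows. *SIAM Journal on Applied Algebra and Geometry*, 2:26–44, 2018.

[14] C. Scheiderer. Smooth hyperbolicity cones are second-order cone representable. arXiv:2509.17121, 2025.
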